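\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{{\mbox{\,$\blacksquare$}\par\medskip}}
\allowdisplaybreaks

\title{A Counting Proof of the Entropy Bound for \\ Group Testing with Non-identical Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study zero-error adaptive group testing when individuals are defective independently, each with its own probability. Doger and Ulukus showed that their refined laminar algorithm uses fewer than $H(\bm{X})+3\mu+1$ tests on average, and fewer than $H(\bm{X})+2\mu+1$ when the probabilities are equal. Here $H(\bm{X})$ is the entropy of the infection vector and $\mu$ is the expected number of defectives. We prove both bounds with one short counting argument, in which negative pools are paid for by the self-information of their members. The argument applies to every realization, and it gives $H(\bm{X})+2\mu+1$ for unequal probabilities as well.
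\end{abstract}

\section{Introduction}
Group testing, which goes back to Dorfman \cite{dorfman}, identifies the defective members of a population by testing pools of samples. A pool tests positive exactly when it contains a defective. In adaptive testing, each pool may depend on the earlier results. A survey is given in \cite{survey}.

We work in the model of \cite{li}, where individuals are defective independently with known and possibly different probabilities. The results of a zero-error algorithm form a prefix code for the infection vector $\bm{X}$, so at least $H(\bm{X})$ tests are needed on average. Our subject is the upper bound of Doger and Ulukus \cite{doger}, which exceeds this limit by a constant number of tests per defective.

\subsection{Related Works}
Binary splitting was introduced in \cite{sobel}. Hwang \cite{hwang} applies it to a pool of suitable size, extracts one defective, and returns the unresolved items to the population. For unequal probabilities, Li et al.\ \cite{li} split pools along Shannon-Fano-Huffman (SFH) trees and obtain the bound $2H(\bm{X})+6\mu$. Kealy et al.\ \cite{kealy} reduce the coefficient of $H(\bm{X})$ to $1$ by sorting the items into bins and discarding the least likely ones.

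Reference \cite{doger} combines SFH trees with Hwang's recursion and a greedy choice of pools. Its Theorem~1 bounds the expected number of tests by $H(\bm{X})+3\mu+1$ in general, and by $H(\bm{X})+2\mu+1$ in the i.i.d.\ case. Much of the proof is spent on negative pools. In general, their number is bounded by $2\mu+1$ through a partition argument. In the i.i.d.\ case, it is bounded by $\mu+1$ on average, by computing the waiting time for a run of defectless items in an infinite population and applying Wald's identity. An inequality for the binary entropy then converts these counts into the stated bounds. We know of no other published proof.

The closest precedent for our argument is Aldridge's worst-case analysis of splitting with a fixed pool size $m$ \cite[Sec.~IV]{aldridge}. There, each defectless item accounts for $1/m$ of a negative test.

\subsection{Our Contributions}
We charge a defectless item with probability $p_i$ the amount $\log_2\frac{1}{1-p_i}$. The pools of \cite{doger} are filled until these amounts add up to at least $1$, so a negative pool pays for its own test. Moreover, the expected charges are already terms of $H(\bm{X})$. This observation, Lemma~\ref{lem:neg}, replaces the partition argument, the waiting time computation, Wald's identity and the entropy inequality. No separate treatment of the i.i.d.\ case remains.

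The algorithm is that of \cite{doger}, and so is the estimate for the cost of finding a defective, which builds on \cite{li,kealy}. We prove this estimate again, using a telescoping sum for the fact that pools have mean below $1$. The whole proof consists of Lemmas~\ref{lem:mean} and~\ref{lem:neg} and the few lines that follow Theorem~\ref{thm:main}.

Section~\ref{sec:huffman} is a supplement that the proof does not use. It treats Huffman and Fano trees that violate the branch length bound assumed in \cite{doger}.

\section{System Model}
The population $\mathcal{P}$ is finite. Item $i$ has status $X_i\in\{0,1\}$, and the $X_i$ are independent with $\mathbb{P}(X_i=1)=p_i\in(0,1)$. Items with $p_i=0$ need no test and are left out. We do not need the assumption $p_i<\frac12$ made in \cite{doger}. Logarithms are in base $2$. We write $\mu=\sum_{i\in\mathcal{P}}p_i$ and
\begin{align}
H(\bm{X})=\sum_{i\in\mathcal{P}}\left(p_i\log\frac{1}{p_i}+(1-p_i)\log\frac{1}{1-p_i}\right).
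\end{align}
For a set $\mathcal{S}$ of items, let
\begin{align}
\mu_{\mathcal{S}}=\sum_{i\in\mathcal{S}}p_i,\qquad P_{\mathcal{S}}=\prod_{i\in\mathcal{S}}(1-p_i).
\end{align}

\begin{definition}[\cite{doger}]
We call $\mathcal{S}$ saturated when $P_{\mathcal{S}}\le\frac12$.
\end{definition}

\section{Algorithm and Analysis}
\subsection{SFH Coding Based Refined Laminar Algorithm}
The algorithm of \cite{doger} repeats the following round until every item is classified.
\begin{enumerate}
\item Form a set $\mathcal{S}$ by taking unclassified items in non-increasing order of $p_i$. Stop as soon as $\mathcal{S}$ is saturated or the unclassified items run out.
\item Test $\mathcal{S}$. If the result is negative, classify its items as defectless and end the round.
\item Otherwise, place the items of $\mathcal{S}$ on the leaves of an SFH tree and descend from the root. At each internal node, test the items under the left child. If the result is positive, move left. If it is negative, classify those items as defectless and move right. Classify the leaf that is reached as defective. The items to its right stay unclassified.
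\end{enumerate}
The current node in step 3 always has a defective under it, so all classifications are correct. Every round classifies at least one item, so the algorithm terminates.

As in \cite[eq.~(10)]{doger}, the only property of the SFH tree that we use is that the depth $l_i$ of leaf $i$ satisfies
\begin{align}
l_i\le\left\lceil\log\frac{\mu_{\mathcal{S}}}{p_i}\right\rceil. \label{eq:depth}
\end{align}
Such a tree exists by Kraft's inequality \cite[Thm.~5.2.1]{cover}, since the weights $p_i/\mu_{\mathcal{S}}$ sum to $1$. Nodes with a single child are contracted, and the order of the leaves is arbitrary.

We call a round negative or positive according to the result in step 2. Let $T_-$ and $T_+$ be the total numbers of tests in negative and in positive rounds, and let $T=T_-+T_+$.

\subsection{Saturating a Set $\mathcal{S}$}
The greedy order keeps the mean of every pool small, as first shown in \cite[Lemma~1]{doger}.

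\begin{lemma}\label{lem:mean}
Every set formed in step 1 has $\mu_{\mathcal{S}}<1$.
\end{lemma}

\begin{Proof}
Label the items of $\mathcal{S}$ in the order taken, so that $p_1\ge\dots\ge p_k$. The case $k=1$ is trivial, so let $k\ge2$. Put $q_j=\prod_{i<j}(1-p_i)$. Then $q_1=1$, and $q_j>\frac12$ for all $j\le k$, because the set was unsaturated when item $j$ was taken. Since $q_j-q_{j+1}=q_jp_j$ and $p_1\ge p_k$,
\begin{align}
\frac12>1-q_k=\sum_{j<k}q_jp_j\ge p_1+\frac12\sum_{1<j<k}p_j\ge\frac{\mu_{\mathcal{S}}}{2},
\end{align}
as required.
\end{Proof}

\section{Bounds}
\subsection{Groups with No Defective Items}

\begin{lemma}\label{lem:neg}
For every realization of $\bm{X}$,
\begin{align}
T_-<1+\sum_{i:X_i=0}\log\frac{1}{1-p_i}. \label{eq:neg}
\end{align}
\end{lemma}

\begin{Proof}
We may assume $T_-\ge1$. The $T_-$ sets tested in negative rounds consist of defectless items. They are disjoint, since each is classified at once. All but possibly the last are saturated, since an unsaturated set contains every unclassified item. Each of these sets $\mathcal{S}$ contributes $\log(1/P_{\mathcal{S}})$ to the sum in \eqref{eq:neg}. This is at least $1$ for a saturated set, and it is positive for the last set. Hence the sum exceeds $T_--1$.
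\end{Proof}

\subsection{Upper Bound on the Total Number of Tests}
The following theorem contains both bounds of \cite[Thm.~1]{doger}.

\begin{theorem}\label{thm:main}
For every realization of $\bm{X}$, the SFH coding based algorithm satisfies
\begin{align}
T<\sum_{i:X_i=1}\left(\log\frac{1}{p_i}+2\right)+\sum_{i:X_i=0}\log\frac{1}{1-p_i}+1. \label{eq:pointwise}
\end{align}
Consequently, whether or not the $p_i$ are equal,
\begin{align}
\mathbb{E}[T]<H(\bm{X})+2\mu+1. \label{eq:main}
\end{align}
\end{theorem}

\begin{Proof}
Each positive round finds one new defective $i$ and uses $1+l_i$ tests. By \eqref{eq:depth} and Lemma~\ref{lem:mean}, $1+l_i<\log\frac{1}{p_i}+2$. Thus $T_+$ is at most the first sum in \eqref{eq:pointwise}, and adding \eqref{eq:neg} proves \eqref{eq:pointwise}. Item $i$ appears in the first sum with probability $p_i$ and in the second with probability $1-p_i$. Taking expectations gives \eqref{eq:main}.
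\end{Proof}

\section{Huffman and Fano Trees}\label{sec:huffman}
The analysis in \cite{doger} takes \eqref{eq:depth} for granted. Shannon's construction satisfies it, but a Huffman tree need not. For the weights $(0.36,0.34,0.26,0.04)$, the third leaf has Huffman depth $3$, while \eqref{eq:depth} allows only $2$. For completeness, we show that the two bounds stated in \cite{doger} also hold when step 3 uses Huffman's construction or Fano's top-down construction.

For equal weights, both constructions give a balanced tree of depth $\lceil\log|\mathcal{S}|\rceil$. Then \eqref{eq:depth} holds, and Theorem~\ref{thm:main} gives the i.i.d.\ bound. For general weights $w_i=p_i/\mu_{\mathcal{S}}$, both have mean depth within one bit of the entropy, that is,
\begin{align}
\sum_{i\in\mathcal{S}}w_id_i\le1,\qquad\text{where } d_i=l_i-\log\frac{1}{w_i}. \label{eq:avg}
\end{align}
See \cite[Thms.~5.4.1 and 5.8.1]{cover} for Huffman trees and \cite{krajci} for Fano trees.

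\begin{theorem}\label{thm:huffman}
If the trees in step 3 satisfy \eqref{eq:avg} in place of \eqref{eq:depth}, then $\mathbb{E}[T]<H(\bm{X})+3\mu+1$.
\end{theorem}

\begin{Proof}
Condition on the history at the start of a round. Every earlier negative test contained only items now classified as defectless, and every earlier positive test contained an item now classified as defective. The history therefore specifies the statuses of the classified items and nothing else, and the unclassified items keep their prior distribution. Hence the round finds item $i\in\mathcal{S}$ with probability $a_ip_i$, where $a_i$ is the product of $1-p_j$ over the leaves $j$ to the left of $i$.

Removing the last item taken leaves $\mathcal{S}$ unsaturated, and this item has the smallest probability. So every proper subset of $\mathcal{S}$ is unsaturated. This gives $a_i>\frac12$, and thus $A:=\sum_i a_iw_i>\frac12$.

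From $\log y\le(y-1)\log e$ we get $-w_id_i\le(2^{-l_i}-w_i)\log e$. Combining this with \eqref{eq:avg}, Kraft's inequality $\sum_i2^{-l_i}\le1$, and $0\le1-a_i<\frac12$,
\begin{align}
\sum_i a_iw_id_i&=\sum_i w_id_i-\sum_i(1-a_i)w_id_i\\
&\le1+(\log e)\sum_i(1-a_i)(2^{-l_i}-w_i)\\
&\le1+(\log e)\left(A-\tfrac12\right)\le2A.
\end{align}
Equivalently, $\sum_i a_ip_i(d_i-2)\le0$. Lemma~\ref{lem:mean} gives $l_i\le\log\frac{1}{p_i}+d_i$, and so
\begin{align}
\sum_{i\in\mathcal{S}}a_ip_i(1+l_i)\le\sum_{i\in\mathcal{S}}a_ip_i\left(\log\frac{1}{p_i}+3\right).
\end{align}
The left side is the expected contribution of the round to $T_+$. The right side is the expected charge of the round if a defective $i$ pays $\log\frac{1}{p_i}+3$ when it is found. There are at most $|\mathcal{P}|$ rounds, and each defective is found exactly once. Averaging over histories and summing over rounds, we obtain
\begin{align}
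\mathbb{E}[T_+]\le\sum_{i\in\mathcal{P}}p_i\left(\log\frac{1}{p_i}+3\right).
\end{align}
Lemma~\ref{lem:neg} does not depend on the trees. Adding the expectation of \eqref{eq:neg} completes the proof.
\end{Proof}

\end{document}
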